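\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\Med}{\operatorname{Med}}

\begin{document}

\title{Peak-Robust Voting on Path-Connected Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nakada and Yoshimura (2026) state that efficiency, peak-robustness and tail invariance characterize the median rule on the single-peaked domain, and ask whether such a foundation extends to other domains.
We answer this question for all path-connected domains, with finitely many alternatives and an odd number $n\ge3$ of voters, measuring tails along a graph that connects the domain.
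The three axioms are compatible if and only if this graph is a tree of edges and triangles and preferences are single-peaked on it, in a sense that we define.
These domains include ones with Condorcet cycles.
When the axioms are compatible, the median rule, extended to such graphs, is their only solution if and only if tail invariance covers tails of up to $(n-1)/2$ voters.
In particular, the original characterization holds for three voters and fails for every odd $n\ge5$.
On the full single-peaked domain of each such graph, including the line, we find all rules that satisfy the axioms.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that a planner knows each voter's favorite alternative, or peak, and knows otherwise only that rankings come from some domain.
If the domain is single-peaked on a line and the number of voters is odd, this is enough to find the majority winner, which is the median peak \citep{Black}.
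\citet{NY} propose to justify the median rule by its robustness, with no appeal to incentives.
They consider set-valued rules and two axioms.
\emph{Peak-robustness} forbids an unchosen alternative to beat a chosen one by majority at any profile with the observed peaks.
\emph{Tail invariance} makes the outcome independent of the lowest and the highest peak.
Their main theorem states that the median rule is the only efficient rule with these properties.
They leave open whether robustness can characterize the median beyond the single-peaked domain.

We study this question on path-connected domains, a standard class in the theory of domain restrictions.
Such a domain comes with a connected graph $G$ on the alternatives: the ends of each edge can be exchanged at the top of some admissible ranking without changing the rest.
We assume nothing else about the graph or the preferences.
Tail invariance extends naturally to this setting.
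If a vertex separates at most $k$ voters from all the others, then moving their peaks to that vertex should not change the outcome.
For a line and $k=1$ this is the original axiom.

Our main result, Theorem \ref{thm:main}, concerns $n=2m+1$ voters and any $k$ with $1\le k\le m$.
Its first part shows that single-peakedness need not be assumed, because the axioms determine the domain.
They are compatible exactly when $G$ has no cycle longer than a triangle and all preferences are single-peaked on $G$.
If $G$ is a tree, this is the single-peakedness of \citet{Demange}.
Triangles give larger domains, on which a Condorcet winner may fail to exist.
There the median rule selects either one vertex or the three vertices of one triangle.
Among path-connected domains, then, the robustness approach reaches beyond single-peakedness on trees, and triangles are all that it adds.

The second part shows that, on each of these domains, the axioms single out the median rule exactly when $k=m$.
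This corrects the main theorem of \citet{NY}, which has $k=1$ and is therefore true only for three voters.
Example \ref{ex:counter} gives counterexamples that can be checked directly.
Theorem \ref{thm:all} supplies the statement that should replace it: for the full single-peaked domain of any admissible graph and any $k$, it lists all rules that satisfy the axioms.
On a line, the additional rules depart from the median only by selecting an interval that contains an end of the line.

Section \ref{sec:rules} sets up domains and rules, and Section \ref{sec:robust} treats the axioms.
Section \ref{sec:main} states the results, and Section \ref{sec:conclusion} discusses their scope.
Proofs not given in the text are in the Appendix.

\subsection{Related literature}
The closest work is \citet{NY}, from which we take peak-robustness and tail invariance on the line.
They trace peak-robustness to the Condorcet committees of \citet{Fishburn} and \citet{Gehrlein}.
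Our arguments use two other familiar ideas: the top cycle as the smallest dominant set (see \citealp{BL}), and the distinction between possible and necessary comparisons under partial information \citep{KL}.
Moving outliers inward, as our version of tail invariance does, is known in statistics as Winsorizing \citep{Huber}.

A second literature derives domain restrictions from the existence of well-behaved rules.
\citet{CSS} introduce path-connectedness and derive semi-single-peakedness on a tree from the existence of a strategy-proof, unanimous, anonymous and peak-only rule for an even number of voters.
\citet{CSZ} derive single-peakedness on a tree from strategy-proof random rules with a compromise property.
\citet{CZ} classify a large family of path-connected domains, and \citet{BP} characterize single-peakedness on a given tree through the strategy-proofness of extreme rules.
We follow this program but impose no incentive condition, and the domains that result are different.
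\citet{Puppe} characterizes the single-peaked domain among connected domains with a transitive majority relation, whereas we allow majority cycles.

Majority voting on networks with cycles has been studied for distance-based preferences by \citet{Bandelt} and \citet{Labbe}, and on median spaces by \citet{Buechel}.
Those papers ask when Condorcet winners exist or coincide with medians.
Here the form of preferences is a conclusion, and a Condorcet winner is not required.

\section{Voting rules}\label{sec:rules}

\subsection{Preference domains}
There are $n=2m+1\ge3$ voters and a finite set $X$ of at least two alternatives.
A preference is a strict ranking of $X$, and its top alternative is its \textbf{peak}.
A domain $\D$ is a set of preferences.
For a profile $P\in\D^n$, let $\tau(P)$ be the multiset of peaks; we always count peaks with multiplicity.
A \textbf{rule} is a map $F:\D^n\to2^X\setminus\{\emptyset\}$.

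Throughout, $G$ is a connected graph with vertex set $X$, and $a\sim b$ means that $ab$ is an edge.
Paths include their endpoints and do not repeat vertices.
The domain $\D$ is \textbf{connected along $G$} if, whenever $a\sim b$, it contains a preference beginning with $a,b$ and a preference beginning with $b,a$ that coincide from the third position on.
Every alternative is then the peak of some preference.
A domain is path-connected in the sense of \citet{CSS} precisely when it is connected along some connected graph.
The \textbf{line} is the graph $a_1\sim a_2\sim\dots\sim a_K$.
On the line we write $\tau_{(1)}\le\dots\le\tau_{(n)}$ for the ordered peaks and $[a,b]$ for intervals.

\subsection{Single-peakedness on triangle trees}
We call $G$ a \textbf{triangle tree} if it has no cycle of length four or more.
Its \textbf{blocks} are its triangles and its bridges (the edges on no cycle), and each edge lies in exactly one block.
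We identify a block with its vertex set.
Deleting the edges of a block $B$ leaves one component for each $p\in B$, called the \textbf{branch} $W_B(p)$.
Every other block lies within a single branch of $B$.
The components of $G-p$ are the sets $X\setminus W_B(p)$, where $B$ ranges over the blocks containing $p$.

A preference with peak $t$ is \textbf{single-peaked on the triangle tree $G$} if the following hold for every block $B$, where $p\in B$ is the vertex with $t\in W_B(p)$.
\begin{itemize}
\item[(S1)] The vertex $p$ is ranked above the other members of $B$.
\item[(S2)] Every member of $B$ is ranked above every alternative outside $B\cup W_B(p)$.
\end{itemize}
Let $\SP(G)$ be the set of all these preferences.
It is connected along $G$ (Lemma \ref{lem:compare}).

On a tree, (S1) says that each step away from the peak makes the voter worse off, and (S2) follows.
So we recover the domains of \citet{Black} and \citet{Demange}.
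For a new case, take a triangle $\{a,b,c\}$ with one further edge $cd$.
The preferences with peak $a$ are $abcd$ and $acbd$.
The domain also contains $bcad$ and $cabd$, which form a Condorcet cycle with $abcd$.

\subsection{The median rule}
Let $G$ be a triangle tree and $1\le k<n/2$.
The \textbf{$k$-trimmed hull} $H_k(P)$ consists of the alternatives $y$ such that, for every block $B$ containing $y$,
\begin{equation}\label{eq:hull}
\begin{gathered}
W_B(y)\text{ contains a peak, and}\\
\text{every other branch of $B$ contains fewer than $n-k$ peaks.}
\end{gathered}
\end{equation}
These sets shrink as $k$ grows.
The \textbf{median rule} is $\Med(P)=H_m(P)$.
It selects $y$ unless some block containing $y$ has a majority of the peaks in a branch other than that of $y$.
On the line, $H_k(P)=[\tau_{(k+1)},\tau_{(n-k)}]$ and $\Med(P)=\{\tau_{(m+1)}\}$.

\begin{lemma}\label{lem:median}
Either $\Med(P)$ is a single vertex $c$ and each component of $G-c$ contains at most $m$ peaks, or $\Med(P)$ is a triangle and each of its branches contains at most $m$ peaks.
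\end{lemma}

\section{Robustness}\label{sec:robust}
The first two axioms are those of \citet{NY}, stated for an arbitrary domain.

\begin{itemize}
\item[] \textbf{Efficiency}: If all voters prefer some $x$ to $y$ at $P$, then $y\notin F(P)$.
\item[] \textbf{Peak-robustness}: If $y\in F(P)$, and a strict majority prefers $x$ to $y$ at some $P'\in\D^n$ with $\tau(P')=\tau(P)$, then $x\in F(P)$.
\end{itemize}

The third refers to the graph $G$.
Let $S$ be a set of at most $k$ voters.
Let $y$ be a vertex that lies on every path from the peak of a voter in $S$ to the peak of a voter outside $S$.
We say that $P'$ arises from $P$ by a \textbf{$k$-tail move} if $\tau(P')$ is obtained from $\tau(P)$ by replacing the peaks of the voters in $S$ with $y$.

\begin{itemize}
\item[] \textbf{$k$-tail invariance}: If $P'$ arises from $P$ by a $k$-tail move, then $F(P')=F(P)$.
\end{itemize}

Taking $S=\emptyset$ shows that such a rule depends only on $\tau(P)$.

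On the line, $k$-tail invariance says exactly that $F(P)$ depends only on $(\tau_{(k+1)},\dots,\tau_{(n-k)})$.
Indeed, a tail move can raise a peak to $y$ only if $y\le\tau_{(k+1)}$, and lower one to $y$ only if $y\ge\tau_{(n-k)}$, so it preserves this vector.
Conversely, raising the $k$ lowest peaks to $\tau_{(k+1)}$ and then lowering the $k$ highest to $\tau_{(n-k)}$ are tail moves, and the resulting peaks are determined by the vector.
Thus $1$-tail invariance on the line is the tail invariance of \citet{NY}, which discards one observation at each end.\footnote{Their axiom has to be read with multisets. If all copies of the extreme peaks were discarded, all unanimous profiles would have the same outcome, and no efficient rule would satisfy it.}

\begin{example}\label{ex:counter}
Let $G$ be the line, $\D=\SP(G)$ and $n\ge5$. Define
\[
F^*(P)=\begin{cases}\{a_{K-1},a_K\}&\text{if }\tau_{(2)}<\tau_{(m+1)}=a_K,\\ \{\tau_{(m+1)}\}&\text{otherwise.}\end{cases}
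\]
This rule is $1$-tail invariant.
It is efficient because its outcomes lie between the extreme peaks.
It is peak-robust: in the first case a majority has peak $a_K$ and must rank $a_{K-1}$ second, and in the second case it selects the Condorcet winner.
It differs from the median rule when two voters have peak $a_{K-1}$ and the rest have peak $a_K$.

Another rule with the three properties selects $X$ when $\tau_{(2)}=a_1$ and $\tau_{(n-1)}=a_K$, and the median otherwise.
\end{example}

The two rules locate the gaps in the proof of Theorem 1 of \citet{NY}.
That proof first argues that an outcome with several elements must be $X$, which fails when the median is an end of the line.
It then makes $X$ inefficient by moving one extreme peak inward, which fails when two voters share that peak.

We now develop the tool behind our domain results.
For distinct $x,y$, write $x\rhd_t y$ if \emph{some} preference in $\D$ with peak $t$ ranks $x$ above $y$, and $x\succ_t y$ if \emph{all} of them do.
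We call $t$ \emph{undecided} between $x$ and $y$ if $x\rhd_t y$ and $y\rhd_t x$.
If $\D$ is connected along $G$ and $a\sim b$, the two preferences attached to this edge give:
\begin{itemize}
\item[(C1)] $b\rhd_a x$ for all $x\notin\{a,b\}$;
\item[(C2)] if $x\succ_b y$ and $\{x,y\}\ne\{a,b\}$, then $x\rhd_a y$.
\end{itemize}

At a given profile, write $x\to y$ if a strict majority of voters have a peak $t$ with $x\rhd_t y$.
A set is \textbf{closed} if, whenever it contains $y$ and $x\to y$, it contains $x$.
Voters' preferences can be varied independently, so $F$ is peak-robust if and only if $F(P)$ is closed at every $P$.

A \emph{$(p,q,r)$-profile} is one in which the voters form three groups, each of size less than $n/2$, with peaks $p$, $q$ and $r$, not necessarily distinct.
At such a profile, $x\to y$ if and only if at least two of $x\rhd_p y$, $x\rhd_q y$, $x\rhd_r y$ hold.
This relation does not depend on the group sizes, and it holds in at least one direction for each pair.
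Hence the nonempty closed sets are nested.
Let $Z(p,q,r)$ be the smallest one.
Every peak-robust rule selects a superset of $Z(p,q,r)$ at every $(p,q,r)$-profile.

\begin{lemma}\label{lem:local}
Let $\D$ be connected along $G$ and admit an efficient, peak-robust rule. Let $a\sim b$ and $t\in X$.
\begin{enumerate}[(a)]
\item If $a\rhd_t b$, then $a\in Z(t,a,b)$.
\item If $x\notin\{a,b\}$ and $a\rhd_t x$, then $x\notin Z(t,a,b)$.
\item If $b\sim c$, $c\ne a$, $a\rhd_t c$ and $c\rhd_t b$, then $\{a,b,c\}\subseteq Z(t,b,c)$.
\item If $x\notin\{a,b\}$, $x\rhd_b a$, and $t$ is undecided between $x$ and $a$, then $b\succ_t a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The groups at $t$ and $a$ give $a\to b$.
By (C1), the groups at $a$ and $b$ give $a\to x$ for every other $x$.
So every nonempty closed set contains $a$.

(b) By (C1), there is a $(t,a,b)$-profile at which all voters prefer $a$ to $x$.
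There the rule selects a superset of $Z(t,a,b)$ that excludes $x$.

(c) By (a), $c\in Z(t,b,c)$.
By (C1), the groups at $t$ and $b$ give $a\to c$, and the groups at $b$ and $c$ give $b\to a$.

(d) Otherwise $a\rhd_t b$, so $a\in Z(t,a,b)$ by (a).
The groups at $t$ and $b$ give $x\to a$, so $x\in Z(t,a,b)$.
Since $a\rhd_t x$, this contradicts (b).
\end{proof}

\section{Main results}\label{sec:main}
Our first theorem determines both when the axioms can be met and when they identify the median.

\begin{theorem}\label{thm:main}
Let $n=2m+1\ge3$ and $1\le k\le m$, and let $\D$ be connected along a connected graph $G$.
\begin{enumerate}[(i)]
\item Some rule on $\D^n$ satisfies \textit{efficiency}, \textit{peak-robustness} and \textit{$k$-tail invariance} if and only if $G$ is a triangle tree and $\D\subseteq\SP(G)$. In that case the median rule satisfies them.
\item In that case, the median rule is the only rule satisfying them if and only if $k=m$.
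\end{enumerate}
\end{theorem}

Part (i) does not depend on $k$.
By part (ii), the failure in Example \ref{ex:counter} is not special to the line.
With $k=1$ and odd $n\ge5$, no choice of a graph and a domain connected along it makes the median the unique solution.

Most of the restriction in part (i) comes from the first two axioms.
They force preferences to decline over any two or more steps along a path from the peak.

\begin{proposition}\label{prop:paths}
Let $\D$ be connected along $G$ and admit an \textit{efficient}, \textit{peak-robust} rule.
Then, for every path $v_0,v_1,\dots,v_\ell$ in $G$,
\[
v_i\succ_{v_0}v_j\quad\text{whenever }j\ge i+2.
\]
Moreover, $G$ is a triangle tree.
\end{proposition}

Tail invariance is needed only to stop a voter from ranking the far end of a bridge above the near end.
Single-valuedness does the same job, and it also excludes triangles.
This gives a converse to the median voter theorem.

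\begin{corollary}\label{cor:single}
Let $\D$ be connected along $G$.
A single-valued \textit{peak-robust} rule exists if and only if $G$ is a tree and $\D\subseteq\SP(G)$.
The median rule is then the only one.
\end{corollary}

We next describe all solutions on the full domain $\SP(G)$.
Given $P$, let $L_j$ be the set of vertices at graph distance $j$ from $\Med(P)$.
A \textbf{stem} at $P$ is a set $L_0\cup\dots\cup L_r$, with $r\ge0$, such that for each $j=1,\dots,r$ exactly one block contains an edge between $L_{j-1}$ and $L_j$.
So $\Med(P)$ is always a stem, and a longer stem follows a chain of blocks that does not fork.

\begin{theorem}\label{thm:all}
Let $G$ be a triangle tree, $n=2m+1\ge3$ and $1\le k\le m$.
A $k$-tail invariant rule $F$ on $\SP(G)^n$ satisfies \textit{efficiency} and \textit{peak-robustness} if and only if, at every $P$,
\[
F(P)\text{ is a stem or equals }X,\quad\text{and}\quad F(P)\subseteq H_k(P).
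\]
\end{theorem}

Neither $\Med(P)$ nor $H_k(P)$ changes under $k$-tail moves (Lemma \ref{lem:invariant}).
The solutions are therefore obtained by choosing one such set, freely, for each class of profiles linked by these moves.
On the line, a stem other than the median exists only when the median is an end.
The case $k=1$ of the next statement is thus the corrected form of Theorem 1 of \citet{NY}.

\begin{corollary}\label{cor:line}
On the single-peaked domain of the line, $F$ satisfies \textit{efficiency}, \textit{peak-robustness} and \textit{$k$-tail invariance} if and only if $F(P)$ depends only on $(\tau_{(k+1)},\dots,\tau_{(n-k)})$ and is always one of the following:
\begin{enumerate}[(a)]
\item $\{\tau_{(m+1)}\}$;
\item $[a_1,b]$, where $\tau_{(m+1)}=a_1$ and $b\le\tau_{(n-k)}$;
\item $[a,a_K]$, where $\tau_{(m+1)}=a_K$ and $a\ge\tau_{(k+1)}$;
\item $X$, where $\tau_{(k+1)}=a_1$ and $\tau_{(n-k)}=a_K$.
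\end{enumerate}
\end{corollary}

On trees, the median can also be recovered without strengthening tail invariance.
Two mild conditions can replace both efficiency and tail invariance.

\begin{corollary}\label{cor:repair}
Let $G$ be a tree.
The median rule is the only \textit{peak-robust} rule on $\SP(G)^n$ that never selects all of $X$ and that selects $\{a\}$ whenever a majority has peak $a$.
\end{corollary}

\section{Concluding remarks}\label{sec:conclusion}
On path-connected domains, the three axioms lead to triangle trees, and the permitted size of the tails decides whether they lead to the median.
We close with three comments on the scope of these results.

\subsection{Even number of voters}
Part (i) of Theorem \ref{thm:main} also holds when $n=2h\ge6$ and $2\le k<h$, with $H_{h-1}$ in place of the median rule.
The proof of necessity is unchanged, except that it uses groups of sizes $2,h-1,h-1$ and moves the first group.

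For sufficiency, $H_{h-1}(P)$ contains any vertex minimizing the total distance to the peaks, as in the proof of Lemma \ref{lem:median}.
Lemmas \ref{lem:compare} and \ref{lem:invariant} do not use parity, and they give efficiency and $k$-tail invariance.
Now let $y\in H_{h-1}(P)$ and $x\to y$.
The set $A(x,y)$ of Lemma \ref{lem:compare} contains more than $h$ peaks, so it is the union of two branches of a triangle $B$ containing $x$ and $y$.
Each of the two contains at most $h$ peaks, so all three branches of $B$ contain between $1$ and $h$ peaks.
It follows that $x\in H_{h-1}(P)$, which proves peak-robustness.
We make no claim about uniqueness for even $n$, or about even $n$ with $k=1$.

\subsection{Preference domain}
The connectedness assumption cannot be weakened to require only that the ends of each edge appear first and second, in both orders.
Let $G$ be the cycle on $\{0,1,2,3,4\}$, and let $\D$ contain all rankings that put nearer vertices above farther ones.
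Select the peak of a majority if there is one.
Otherwise, select the middle vertex if the peaks occupy exactly three consecutive vertices, and select $X$ in all remaining cases.

The first two cases select an alternative that is a Condorcet winner at every profile with those peaks.
In the last case, the peaks include $0,2,3$ up to rotation.
Then $1$ is undominated, since peak $0$ can rank only $0$ and $4$ above it, and peak $2$ only $2$ and $3$.
By symmetry, so is $4$.
Finally, a tail move can change a peak only when a majority already has its peak at the destination.
So the rule satisfies all three axioms on a five-cycle.

We do not classify such weakly connected domains.
Nor do our results cover top monotonicity \citep{BM}, the extension suggested by \citet{NY}, since it restricts profiles jointly and does not define a domain of the form $\D^n$.

\subsection{Quantile rules}
Example \ref{ex:counter} also bears on Theorem 2 of \citet{NY}, which characterizes quantile rules.
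The lower endpoint of $F^*(P)$ is the median of $\tau_{(2)}$, $a_{K-1}$ and $\tau_{(m+1)}$, and the upper endpoint is $\tau_{(m+1)}$.
Both are monotone in each peak, and each is unchanged when the numbers of peaks on either side of it are unchanged.
So $F^*$ satisfies all six axioms of that theorem.
For $n\ge5$ and $K\ge3$ it is not a quantile rule, because its lower endpoint need not be a peak.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Omitted proofs}

\subsection{Triangle trees}
In this subsection $G$ is a triangle tree.
Let $M$ be a single vertex or a triangle, and let $y\notin M$.
Let $p(y)$ be the next vertex on a shortest path from $y$ to $M$, let $B(y)$ be the block containing $y$ and $p(y)$, and put
\[
V(y)=W_{B(y)}(p(y)).
\]
Since $B(y)\ne M$, the set $M$ lies in one branch of $B(y)$.
The vertex of $B(y)$ in that branch is one step closer to $M$ than the other vertices of $B(y)$, so it is $p(y)$.
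Thus $M\subseteq V(y)$.
Every path from $y$ to $M$ passes through $p(y)$, so $p(y)$ is unique.

\begin{proof}[Proof of Lemma \ref{lem:median}]
Let $c$ minimize the total distance to the peaks.
Moving from $c$ to another vertex $q$ of a block $B\ni c$ changes this total by the number of peaks in $W_B(c)$ minus the number in $W_B(q)$.
So no branch of $B$ contains more peaks than $W_B(c)$.

If $W_B(c)$ contains a majority for every block $B\ni c$, put $M=\{c\}$.
Otherwise some block $B\ni c$ has at most $m$ peaks in each branch.
As $n=2m+1$, this block is a triangle; put $M=B$.
In both cases each component of $G-M$ contains at most $m$ peaks.

Let $y\in M$, and let $B'\ne M$ be a block containing $y$.
The set $X\setminus W_{B'}(y)$ is connected and avoids $M$, so it contains at most $m$ peaks.
Hence $M\subseteq\Med(P)$.
For $y\notin M$, the set $X\setminus V(y)$ is connected and avoids $M$.
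Therefore
\begin{equation}\label{eq:majority}
V(y)\text{ contains a majority of the peaks for every }y\notin M,
\end{equation}
and so $y\notin\Med(P)$.
\end{proof}

For $x\ne y$, let $q$ be the next vertex on the shortest path from $y$ to $x$, and let $B$ be the block containing $y$ and $q$, so that $x\in W_B(q)$.
Define
\[
A(x,y)=\begin{cases}X\setminus W_B(y)&\text{if }x=q,\\ W_B(q)&\text{if }x\ne q.\end{cases}
\]

\begin{lemma}\label{lem:compare}
The domain $\SP(G)$ is connected along $G$.
On this domain, $x\rhd_t y$ if and only if $t\in A(x,y)$.
In particular, no member of $H_k(P)$ is Pareto dominated at $P\in\SP(G)^n$.
\end{lemma}

\begin{proof}
Build a ranking as follows.
List $t$ first.
Then repeatedly take an unused block that meets the list, and append its unlisted members in any order.
When a block $B'$ is taken, the listed vertices include $t$ and are connected by other blocks, so they lie in one branch of $B'$.
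Hence (S1) and (S2) hold.

For an edge $ab$, start from $a$ or from $b$, take the block of $ab$ first with the other end listed next, and continue in the same way in both cases.
This shows that $\SP(G)$ is connected along $G$.

If $t\in W_B(q)$, take the blocks inside $W_B(q)$ first, which lists $x$ before $y$.
If $x=q$ and $t$ lies in the third branch of a triangle $B$, take the blocks inside that branch and then $B$, with $x$ before $y$.
In the remaining cases, either $t\in W_B(y)$, or $t$ lies in the third branch and $x\notin B$.
Then (S1) and (S2) give $y\succ_t x$.

Finally, if $y\in H_k(P)$, then some voter has a peak in $W_B(y)$ and so prefers $y$ to $x$.
\end{proof}

\begin{lemma}\label{lem:invariant}
For $1\le k\le j<n/2$, the set $H_j(P)$ is unchanged by $k$-tail moves.
\end{lemma}

\begin{proof}
Suppose the peaks of $S$ move to $y$.
Fix a block $B$, with $y\in W_B(p)$.
If all peaks of $S$ already lie in $W_B(p)$, the number of peaks in each branch of $B$ is unchanged.
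Otherwise one of them lies in the connected set $X\setminus W_B(p)$, which avoids $y$.
Then all voters outside $S$ have their peaks in $W_B(p)$.
So this branch contains at least $n-j$ peaks both before and after the move.
In both profiles, $p$ is the only member of $B$ that satisfies \eqref{eq:hull} with $j$ in place of $k$.
\end{proof}

\begin{lemma}\label{lem:closed}
On the domain $\SP(G)$, the nonempty closed sets at $P$ are $X$ and the stems.
\end{lemma}

\begin{proof}
Put $M=\Med(P)$.
By Lemma \ref{lem:compare}, $x\to y$ if and only if $A(x,y)$ contains a majority of the peaks.
For $y\in M$, Lemma \ref{lem:median} shows that this happens exactly when $x\in M\setminus\{y\}$.
For $y\notin M$ and $x\ne y$, the set $A(x,y)$ contains $V(y)$ if $x\in V(y)\cup B(y)$, and is disjoint from $V(y)$ otherwise.
By \eqref{eq:majority},
\begin{equation}\label{eq:arrows}
x\to y\iff x\in V(y)\cup B(y)\qquad(y\notin M,\ x\ne y).
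\end{equation}

If $y\in L_j$ with $j\ge1$, then $p(y)\in L_{j-1}$ and the rest of $B(y)$ lies in $L_j$.
Every vertex outside $V(y)\cup B(y)$ is farther than $j$ from $M$.
Hence a closed set containing $y$ contains $L_0\cup\dots\cup L_j$, and every nonempty closed set has the form $R=L_0\cup\dots\cup L_r$.
Note also that the blocks with an edge between $L_{j-1}$ and $L_j$ are exactly the blocks $B(y)$ with $y\in L_j$.

Suppose that $R\ne X$ is closed.
Fix $x\notin R$ and a shortest path from $M$ to $x$.
For $y\in L_j$ with $1\le j\le r$, \eqref{eq:arrows} gives $x\notin V(y)$.
So the path leaves $V(y)$ along an edge of $B(y)$, and this must be its $j$th edge.
Thus $B(y)$ is the same for all $y\in L_j$, and $R$ is a stem.

Conversely, let $R$ be a stem, $x\notin R$, and $y\in L_j$ with $1\le j\le r$.
The $j$th edge of a shortest path from $M$ to $x$ lies in $B(y)$.
The path leaves $V(y)$ there and cannot return, so $x\notin V(y)$.
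Also $x\notin B(y)$, because $B(y)\subseteq R$.
So $x\to y$ fails.
It fails for $y\in M$ as well, and $R$ is closed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
By Lemma \ref{lem:closed}, $F$ is peak-robust if and only if each $F(P)$ is a stem or $X$.
By Lemma \ref{lem:compare}, the inclusion $F(P)\subseteq H_k(P)$ implies efficiency.

Conversely, let $F$ be efficient and $k$-tail invariant, and let $y\notin H_k(P)$.
Then \eqref{eq:hull} fails for some block $B\ni y$.
If a branch $W_B(p)$ with $p\ne y$ contains at least $n-k$ peaks, move all other peaks to $p$.
This is a $k$-tail move, and it leaves $W_B(y)$ without peaks.
So we may assume that $W_B(y)$ contains no peak.
Take $x\in B\setminus\{y\}$.
All peaks lie in $A(x,y)$, so at some profile with these peaks all voters prefer $x$ to $y$.
Since $F$ depends only on the peaks, $y\notin F(P)$. \qed

\subsection{Proof of Proposition \ref{prop:paths}}
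We use induction on $\ell$, over all paths.
There is nothing to prove for $\ell\le1$.
Put $t=v_0$.
By induction we need only consider $j=\ell$.
Since $\succ_t$ is transitive and every integer above one is a sum of twos and threes, it suffices to treat $\ell-i=2$ and $\ell-i=3$.
The case $i=0$ is trivial, so let $i\ge1$.

The induction hypothesis for the path $v_1,\dots,v_\ell$ gives $v_i\succ_{v_1}v_\ell$.
By (C2), $v_i\rhd_t v_\ell$.
So if the claim fails, $t$ is undecided between $v_i$ and $v_\ell$.
We show that this is impossible.

\medskip
\underline{Case $\ell-i=2$.}
Let $a,b,c,d$ be the last four vertices of the path, and suppose that $t$ is undecided between $b$ and $d$.
By (C1), $d\rhd_c b$.
Lemma \ref{lem:local}(d), applied to the edge $bc$, gives $c\succ_t b$.
By induction, $a\succ_t c$.
Hence $b\in Z(t,b,c)$ by Lemma \ref{lem:local}(c).
The groups at $t$ and $c$ give $d\to b$, so $d\in Z(t,b,c)$.
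Since $b\rhd_t d$, this contradicts Lemma \ref{lem:local}(b).

\medskip
\underline{Case $\ell-i=3$.}
Let $z,a,b,c,d$ be the last five vertices, and suppose that $t$ is undecided between $a$ and $d$.
Induction gives $z\succ_t b$ and $a\succ_t c$, and the previous case gives $b\succ_t d$.
So a preference with peak $t$ that ranks $d$ above $a$ puts these five vertices in the order
\begin{equation}\label{eq:order}
z,\ b,\ d,\ a,\ c.
\end{equation}
Lemma \ref{lem:local}(c), applied to $z\sim a\sim b$, gives $a\in Z(t,a,b)$.
Lemma \ref{lem:local}(b) gives $d\notin Z(t,a,b)$, since $b\rhd_t d$.
Thus $d\to a$ fails at $(t,a,b)$-profiles.
As $d\rhd_t a$, we must have $a\succ_b d$.
By (C2) for the edge $bc$, we get $a\rhd_c d$.
Now Lemma \ref{lem:local}(d), applied to the edge $dc$ and the alternative $a$, gives $c\succ_t d$.
This contradicts \eqref{eq:order} and completes the induction.

\medskip
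Finally, suppose that $v_0,\dots,v_\ell,v_0$ is a cycle with $\ell\ge3$.
We have shown that $v_1\succ_{v_0}v_\ell$, whereas (C1) gives $v_\ell\rhd_{v_0}v_1$.
So there is no such cycle. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\underline{Part (i), necessity.}
Let $F$ satisfy the axioms.
By Proposition \ref{prop:paths}, $G$ is a triangle tree.
Fix a peak $t$ and a block $B$ with $t\in W_B(p)$, and fix a path from $t$ to $p$ inside $W_B(p)$.

We first prove (S1).
If $B=\{p,q,r\}$, extend the path by $r,q$.
Proposition \ref{prop:paths} gives $p\succ_t q$, and likewise $p\succ_t r$.

Now let $B=\{p,q\}$, and suppose that $q\rhd_t p$.
Then $t\ne p$, so $p$ has a predecessor $z$ on the path.
Proposition \ref{prop:paths} gives $z\succ_t q$, and Lemma \ref{lem:local}(c) gives
\begin{equation}\label{eq:bridge}
\{z,p,q\}\subseteq Z(t,p,q).
\end{equation}
Take a profile $P$ with one peak at $t$, $m$ peaks at $p$ and $m$ peaks at $q$.
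By \eqref{eq:bridge}, $z\in F(P)$.
Every path from $t$ to $p$ or $q$ contains $p$, so moving the peak $t$ to $p$ is a tail move.
Since $p\sim q$, we can choose the resulting profile $P'$ so that every voter ranks $p$ and $q$ in the top two places.
Then $z\in F(P')$ is Pareto dominated, a contradiction.

For (S2), let $q\in B\setminus\{p\}$ and $x\in W_B(q)\setminus\{q\}$.
Extend the path from $p$ to $q$, and then to $x$ inside $W_B(q)$.
Proposition \ref{prop:paths} gives $p\succ_t x$.
If $B$ has a third vertex $r$, inserting $r$ between $p$ and $q$ gives $r\succ_t x$.
If $x$ is not adjacent to $q$, the proposition also gives $q\succ_t x$.
If $x\sim q$, then $q\succ_t x$ follows from (S1) for the block of $qx$, in which $t$ lies in the branch of $q$.
Hence $\D\subseteq\SP(G)$.

\medskip
\underline{Part (i), sufficiency.}
The set $\Med(P)$ is a stem contained in $H_k(P)$.
By Lemma \ref{lem:invariant} and Theorem \ref{thm:all}, the median rule satisfies the axioms on $\SP(G)^n$.
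Each axiom is preserved when a rule is restricted to $\D^n$.

\medskip
\underline{Part (ii), $k=m$.}
Let $F$ satisfy the axioms, and apply Lemma \ref{lem:median} to a profile $P$.
If $\Med(P)=\{c\}$, take the components of $G-c$ in turn and move their peaks to $c$.
Each step is an $m$-tail move, and at the end all peaks equal $c$.
Efficiency gives $F(P)=\{c\}$.

If $\Med(P)$ is a triangle $M=\{a,b,c\}$, move the peaks in $W_M(v)$ to $v$, for each $v\in M$ in turn.
These $m$-tail moves lead to an $(a,b,c)$-profile.
There every $x\in W_M(v)\setminus\{v\}$ is Pareto dominated by $v$, by (S2).
So $F(P)\subseteq M$.
Lemma \ref{lem:local}(c) with $t=a$ applies, because $c\rhd_a b$ by (C1).
It gives $M\subseteq Z(a,b,c)\subseteq F(P)$.

\medskip
\underline{Part (ii), $k<m$.}
Here $m\ge2$.
Choose a vertex $c$ whose removal leaves $G$ connected, so that $c$ lies in exactly one block $B$.
Take $P\in\D^n$ with $m+1$ peaks at $c$ and the other $m$ peaks in $B\setminus\{c\}$, at least one at each vertex.
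Then $\Med(P)=\{c\}$, and $B$ is a stem.

Each branch of $B$ contains at least one peak and at most $m+1<n-k$ peaks.
For any other block containing a vertex $y\in B$, all peaks lie in the branch of $y$.
Hence $B\subseteq H_k(P)$.

Define a rule on $\SP(G)^n$ that selects $B$ at all profiles linked to $P$ by $k$-tail moves and their reversals, and the median elsewhere.
By Lemma \ref{lem:invariant} and Theorem \ref{thm:all}, it satisfies the axioms.
So does its restriction to $\D^n$, which differs from the median rule at $P$. \qed

\subsection{Proofs of the corollaries}
Corollary \ref{cor:line} is Theorem \ref{thm:all} for the line.

\begin{proof}[Proof of Corollary \ref{cor:single}]
A single-valued peak-robust rule always selects a Condorcet winner, so it is efficient and every set $Z(p,q,r)$ is a singleton.
Lemma \ref{lem:local}(c) with $t=a$ shows that $G$ has no triangle $\{a,b,c\}$.
By Proposition \ref{prop:paths}, $G$ is a tree.
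A violation of (S1) would give \eqref{eq:bridge}, whose derivation did not use tail invariance.
So $\D\subseteq\SP(G)$.

Conversely, on a tree the median rule is single-valued by Lemma \ref{lem:median} and peak-robust by Theorem \ref{thm:main}.
It is the only such rule because the Condorcet winner is unique.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:repair}]
The median rule has the stated properties.
Let $F$ have them too, and let $\Med(P)=\{c\}$.
By Lemma \ref{lem:closed}, $F(P)$ is a stem.
If $F(P)\ne\{c\}$, then $c$ is a leaf.
The only component of $G-c$ contains at most $m$ peaks, so a majority has peak $c$.
But then $F(P)=\{c\}$, a contradiction.
\end{proof}

\section{Independence of axioms}
For part (i) of Theorem \ref{thm:main}, let $G$ be the line on three alternatives, and let $\D$ contain all six rankings.
This domain is connected along $G$ but is not contained in $\SP(G)$.
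For any $k\le m$, each rule below satisfies the two axioms other than the one named.

\begin{description}
\item[] \underline{\textit{Efficiency}}: Always select $X$.
\item[] \underline{\textit{Peak-robustness}}: Select $\{\tau_{(m+1)}\}$.
\item[] \underline{\textit{$k$-tail invariance}}: Select the peak of a majority if there is one, and $X$ otherwise. In the second case all three alternatives are peaks, so the rule is efficient.
\end{description}

For uniqueness in part (ii), let $k=m$ and $\D=\SP(G)$.
Without efficiency, we may always select $X$.
Without tail invariance, on the line, we may select $X$ when both ends are peaks and the median otherwise.
Without peak-robustness, if $G$ has a triangle, we may select the first member of $\Med(P)$ in a fixed order.
If $G$ is a tree, the proof of part (ii) shows that peak-robustness is needed only to derive the domain.

\end{document}
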